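# On Feasible Sets of Real Structured Radius Problems: Universality of Stability Regions and State Dimension Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks which subsets of the parameter space $\mathbb R^p$ can be feasible sets of the real structured stability, stabilizability, and controllability radius problems (RSSR, RSSZR, and RSCR) for affinely parameterized continuous-time systems. There are two main results. First, we prove a converse of the Routh–Hurwitz criterion: a set is the stability region of a real affine matrix family if and only if it is the solution set of finitely many strict polynomial inequalities. Second, we bound the number of states needed. For fixed $p$ and $k$ inequalities of degree at most $d$, where $d\ge2$, the worst-case number is $\Theta(\sqrt{kd^p})$ if $p=1$ or $k\le d^p$, and is $O((kd)^{p/(p+1)})$ otherwise. In particular, $O(k^{2/3})$ states suffice for a convex $k$-gon, whereas a symmetric family needs $k$. As a by-product, feasibility of the RSSR problem is complete for the existential theory of the reals. We also characterize the feasible sets of the RSSZR problem for $p\le2$ and give a necessary condition for every $p$.

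## 1. Introduction

The stability radius measures how far a stable system is from instability [2]. When the uncertainty comes from physical parameters, a standard model is

$$\dot x=A(\theta)x+B(\theta)u,\qquad A(\theta)=A+\sum_{i=1}^p\theta_iA_i,\quad B(\theta)=B+\sum_{i=1}^p\theta_iB_i, \tag{1}$$

with real matrices and $\theta\in\mathbb R^p$. The RSSR, RSSZR, and RSCR problems minimize a norm of $\theta$ over the parameters at which (1) is unstable, unstabilizable, or uncontrollable, respectively.

Zhang, Xia, and Zhan [1] showed that deciding whether the feasible set is nonempty is already NP-hard for the RSCR and RSSZR. For the RSSR, they used Valiant's construction [9] to encode a hard polynomial in $\det A(\theta)$, and noted that they could not tell whether the resulting family contains a stable matrix. The complexity of RSSR feasibility, and that of the Frobenius-norm RSSR, remained undecided there. This difficulty suggests a more basic question. The determinant of an affine family can be any polynomial, but *which sets can be its stability region, and how many states does a given set require?*

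Most work on stability regions goes in the opposite direction, from a family to its region. Guardian maps [3,4] and D-decomposition [5] compute the region, the number of inertia changes along a line is bounded in [6], and regions with exponentially many components are known [7]. The inverse question has been studied for symmetric families, whose stability regions are the solution sets of strict linear matrix inequalities. These sets must be rigidly convex, and Helton and Vinnikov [8] proved the converse in the plane. We know of no such characterization without symmetry.

The closest constructions occur in the recent hardness proofs for static output feedback [10–13]. In particular, Liu [13] proved that the existence of a stabilizing gain is complete for the existential theory of the reals, $\exists\mathbb R$. These reductions preserve the solvability of a system of constraints. Our question requires preserving its entire solution set, including its boundary and its unbounded parts, with no auxiliary parameters.

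Our contributions are as follows.

- The stability regions of affine families are exactly the basic open semialgebraic sets (Theorem 1).
- For fixed $p$ and $k$ inequalities of degree at most $d$, where $d\ge2$, the worst-case number of states has the order of the square root of the number of coefficients, provided $p=1$ or $k\le d^p$. For fixed $p$ and $d$, it is sublinear in $k$ (Theorem 2).
- For an irreducible polynomial $f$ that takes both signs, the number of states needed for $\{f>0\}$ is polynomially related, allowing for $p$, to the branching program size of $f$ (Theorem 3). The construction also settles the two complexity questions above (Corollary 1).
- The feasible sets of the RSSZR are determined exactly for $p\le2$, and up to lower-dimensional sets for all $p$ (Theorem 4).

Section 2 formulates the problems. Section 3 characterizes stability regions, and Section 4 analyzes the state dimension. Section 5 treats the RSCR and RSSZR. Section 6 gives examples, and Section 7 concludes.

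## 2. Problem formulations

### 2.1 Notations

We write $\mathbf j$ for the imaginary unit, $\mathbf 1$ for the all-ones vector, $\mathbf e_1$ for the first unit vector, and $\|\cdot\|$ for the Euclidean or spectral norm. A real or complex matrix is *stable* if all its eigenvalues have negative real parts, and *unstable* otherwise. We put $\Omega=\{s\in\mathbb C:\operatorname{Re}s>-1/2\}$. Constants implied by $O(\cdot)$ and $\Theta(\cdot)$ depend only on $p$.

### 2.2 Problem formulations

Let $\mathcal F_{stb}$, $\mathcal F_{stz}$, and $\mathcal F_{con}$ be the sets of $\theta\in\mathbb R^p$ at which (1) is unstable, unstabilizable, and uncontrollable. These are the feasible sets of the three radius problems, whatever norm is used. The *stability region* of $A(\theta)$ is $\mathbb R^p\setminus\mathcal F_{stb}$.

**Definition 1.** A set is *basic open* if it has the form

$$U=\{\theta\in\mathbb R^p:f_1(\theta)>0,\dots,f_k(\theta)>0\} \tag{2}$$

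with real polynomials $f_i$.

**Definition 2.** For $U\subseteq\mathbb R^p$, let $\nu(U)$ be the least $n$ such that $U$ is the stability region of a real affine $n\times n$ family, with $\nu(U)=\infty$ if there is none. Let $N_p(k,d)$ be the supremum of $\nu(U)$ over all sets (2) with $\deg f_i\le d$.

The problems are to describe the possible feasible sets and to estimate $N_p(k,d)$.

## 3. Characterization of stability regions

**Theorem 1.** *A set $U\subseteq\mathbb R^p$ is the stability region of a real affine family if and only if it is basic open. In that case, $A_1,\dots,A_p$ can be chosen skew-symmetric, with $A_iA_l=0$ for $i\ne l$.*

The idea is to let the parameters change only the frequencies of damped oscillators. A feedforward network of such oscillators is stable for every $\theta$, and its gain is bounded uniformly in $\theta$. We arrange that its $i$th output, at a probe frequency $\omega_i$, equals $f_i(\theta)$ times a factor of small argument. We then couple the network weakly to $k$ undamped oscillators, each of which detects one sign.

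The detection step rests on the low-gain principle behind Davison's tuning regulators [14]. Combining several conditions through separated frequencies and Rouché's theorem is also the method of [10,13]. The version below is exact and uniform over $\mathbb R^p$.

**Lemma 1.** *Consider a complex system $\dot\xi=F(\theta)\xi+bu$, $v=C\xi+\delta u$ with one input and $k$ outputs, where $F$ is affine in $\theta$ and $b,C,\delta$ are constant. Let $G_1(s,\theta),\dots,G_k(s,\theta)$ be its transfer functions. Let $M>0$, let $0<\rho<1/2$, and let $\omega_1,\dots,\omega_k\in\mathbb R$ have pairwise distances greater than $2\rho$. Suppose that for all $\theta\in\mathbb R^p$ and all $i$:*

*(a) every eigenvalue of $F(\theta)$ has real part $-1$, and $|G_i(s,\theta)|\le M$ for $s\in\Omega$;*

*(b) $G_i(\mathbf j\omega_i,\theta)=f_i(\theta)w_i(\theta)$, where $f_i(\theta)$ is real, $w_i(\theta)\ne0$, and $|\arg w_i(\theta)|\le\pi/4$.*

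*Put $\varepsilon=\rho/(2(k+1)M)$. Then*

$$K(\theta)=\begin{bmatrix}F(\theta)&b\mathbf 1^{\intercal}\\-\varepsilon C&\mathbf j\operatorname{diag}(\omega_1,\dots,\omega_k)-\varepsilon\delta\mathbf 1^{\intercal}\end{bmatrix}$$

*is stable if and only if $f_i(\theta)>0$ for all $i$.*

**Proof.** Fix $\theta$ and omit it from the notation. A Schur complement and the rank-one determinant formula give $\det(sI-K)=\det(sI-F)\,\phi(s)$, where

$$\phi(s)=\prod_{l=1}^k(s-\mathbf j\omega_l)\left(1+\varepsilon\sum_{i=1}^k\frac{G_i(s)}{s-\mathbf j\omega_i}\right)$$

is holomorphic in $\Omega$. By (a), the eigenvalues of $K$ in $\Omega$ are the zeros of $\phi$.

The discs $\mathbb D_i=\{|s-\mathbf j\omega_i|<\rho\}$ have disjoint closures contained in $\Omega$. At points of $\Omega$ outside these discs, the term containing $\varepsilon$ has modulus at most $\varepsilon kM/\rho<1$. Hence $\phi$ has no zero there, and by Rouché's theorem it has exactly one zero $s_i$ in each $\mathbb D_i$.

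The function

$$E_i(s)=\frac{G_i(s)-G_i(\mathbf j\omega_i)}{s-\mathbf j\omega_i}+\sum_{l\ne i}\frac{G_l(s)}{s-\mathbf j\omega_l}$$

is holomorphic near $\overline{\mathbb D}_i$ and is bounded by $(k+1)M/\rho$ on the boundary circle. The maximum principle gives $|\varepsilon E_i|\le1/2$ in $\mathbb D_i$. The equation $\phi(s_i)=0$ reads

$$(s_i-\mathbf j\omega_i)(1+\varepsilon E_i(s_i))+\varepsilon G_i(\mathbf j\omega_i)=0.$$

Therefore

$$\operatorname{Re}s_i=-\varepsilon f_i\operatorname{Re}\frac{w_i}{1+\varepsilon E_i(s_i)}.$$

The last quotient is nonzero, and its argument has modulus at most $\pi/4+\pi/6<\pi/2$. Thus $\operatorname{Re}s_i<0$ if and only if $f_i>0$. $\square$

We next introduce the transfer functions of the network. Given $d\ge1$, put

$$e=\lceil d/2\rceil,\qquad D=2e+1,\qquad\mathcal I=\{-e,\dots,e\}^p,$$

and for $\alpha\in\mathcal I$ define

$$\Psi_\alpha(s,\theta)=\prod_{l=1}^p\bigl(1+s+\mathbf j\operatorname{sign}(\alpha_l)\theta_l\bigr)^{-|\alpha_l|}.$$

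For $s\in\Omega$ and real $\theta$, we have $|\Psi_\alpha(s,\theta)|\le2^{pe}$.

**Lemma 2.** *Let $0\le\omega\le1/(4pe)$ and $w(\theta)=\prod_{l=1}^p((1+\mathbf j\omega)^2+\theta_l^2)^{-e}$. Then $w\neq0$ and $|\arg w|\le1/2$ on $\mathbb R^p$. For every polynomial $f$ of degree at most $d$, there are constants $c_\alpha\in\mathbb C$ such that*

$$f(\theta)w(\theta)=\sum_{\alpha\in\mathcal I}c_\alpha\Psi_\alpha(\mathbf j\omega,\theta).$$

**Proof.** For real $t$, the number $(1+\mathbf j\omega)^2+t^2$ is nonzero and has argument in $[0,2\arctan\omega]$. Hence $|\arg w|\le2pe\omega\le1/2$.

This number factors as $(1+\mathbf j\omega+\mathbf jt)(1+\mathbf j\omega-\mathbf jt)$, and the two factors have distinct roots in $t$. For $0\le a\le2e$, partial fractions express $t^a((1+\mathbf j\omega)^2+t^2)^{-e}$ as a linear combination of $1$ and the functions $(1+\mathbf j\omega\pm\mathbf jt)^{-r}$, $1\le r\le e$. Multiplying these expansions over the coordinates treats each monomial of $f$. $\square$

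**Proof of Theorem 1.**

**Only if:** The matrix $A(\theta)$ is stable exactly when all Hurwitz determinants of its characteristic polynomial are positive. These are polynomials in $\theta$.

**If:** Let $U$ be given by (2) with $\deg f_i\le d$. Set $\omega_i=i/(4pek)$ and $\rho=1/(10pek)$. Apply Lemma 2 to $f_i$ and $\omega_i$ to obtain coefficients $c_{i\alpha}$, and define

$$G_i(s,\theta)=\sum_{\alpha\in\mathcal I}c_{i\alpha}\Psi_\alpha(s,\theta). \tag{3}$$

These functions satisfy condition (b) of Lemma 1 and are bounded on $\Omega\times\mathbb R^p$.

It remains to realize them. For $\alpha\ne0$, let $l$ be the index of its last nonzero coordinate. Obtain $\alpha^-$ from $\alpha$ by moving $\alpha_l$ one step toward zero, and put $\ell_\alpha(\theta)=\operatorname{sign}(\alpha_l)\theta_l$. Then $\Psi_\alpha=\Psi_{\alpha^-}/(1+s+\mathbf j\ell_\alpha)$. With $x_0=u$, consider

$$\dot x_\alpha=-(1+\mathbf j\ell_\alpha(\theta))x_\alpha+x_{\alpha^-},\qquad\alpha\in\mathcal I\setminus\{0\}. \tag{4}$$

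The transfer function from $u$ to $x_\alpha$ is $\Psi_\alpha$, so the outputs $v_i=\sum_\alpha c_{i\alpha}x_\alpha$ realize (3). In a suitable ordering, the state matrix is triangular with diagonal entries $-1-\mathbf j\ell_\alpha(\theta)$. Thus condition (a) also holds.

Lemma 1 now gives a complex affine family $K(\theta)$ with stability region $U$. The real family

$$A(\theta)=\begin{bmatrix}\operatorname{Re}K(\theta)&-\operatorname{Im}K(\theta)\\\operatorname{Im}K(\theta)&\operatorname{Re}K(\theta)\end{bmatrix} \tag{5}$$

is similar over $\mathbb C$ to $\operatorname{diag}(K(\theta),\overline{K(\theta)})$, so it has the same region. Its dimension is $2(D^p-1+k)$.

Finally, the coefficients of $\theta_1,\dots,\theta_p$ in $K(\theta)$ are purely imaginary diagonal matrices with disjoint supports. This gives the stated properties of $A_1,\dots,A_p$. $\square$

**Remark 1.** Theorem 1 fails in discrete time. The coefficients of the characteristic polynomial are bounded on a Schur stability region. For $p=1$, an unbounded region forces them to be constant, so the region is all of $\mathbb R$. In particular, a half-line cannot occur.

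## 4. State dimension analysis

### 4.1 A fixed number of parameters

A family with $n$ states has $(p+1)n^2$ entries, while (2) has on the order of $kd^p$ coefficients. The next theorem shows that this count gives the right order of $n$ over a wide range.

**Theorem 2.** *For each $p\ge1$ there are constants $c_p,C_p>0$ such that, for all $k\ge1$ and $d\ge2$,*

$$c_p\sqrt{kd^p}\ \le\ N_p(k,d)\ \le\ C_p\left(\sqrt{kd^p}+(kd)^{p/(p+1)}\right).$$

*In particular, $N_p(k,d)=\Theta(\sqrt{kd^p})$ if $p=1$ or $k\le d^p$.*

We need three lemmas. The first stores the coefficients in the connections between two small networks. It adapts the baby-step giant-step splitting of Paterson and Stockmeyer [15].

**Lemma 3.** *If $U$ is given by (2) with $\deg f_i\le d$, and $D=2\lceil d/2\rceil+1$, then*

$$\nu(U)\le20\sqrt{kD^p}+2D+4k.$$

**Proof.** If $k>D^p$, the family (5) has at most $4k$ states. Assume $k\le D^p$. For $1\le q\le p$ and $1\le r\le e+1$, define

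$$\mathcal B=\{\beta\in\mathcal I:\beta_l=0\text{ for }l<q,\ r\text{ divides }\beta_q\},$$

$$\mathcal G=\{\gamma\in\mathcal I:\gamma_l=0\text{ for }l>q,\ |\gamma_q|<r\}.$$

Then $|\mathcal G|=D^{q-1}(2r-1)$ and

$$|\mathcal B||\mathcal G|=D^{p-1}(2r-1)(2\lfloor e/r\rfloor+1)\le D^{p-1}(4e+2r)\le3D^p.$$

The possible values of $|\mathcal G|$ run from $1$ to $D^p$, with consecutive ratios at most $3$. We can therefore choose $q,r$ so that $\frac13\sqrt{D^p/k}\le|\mathcal G|\le\sqrt{D^p/k}$. This gives

$$|\mathcal B|\le9\sqrt{kD^p},\qquad k|\mathcal G|\le\sqrt{kD^p}. \tag{6}$$

By dividing $|\alpha_q|$ by $r$ with remainder, write each $\alpha\in\mathcal I$ as $\beta+\gamma$, where $\beta\in\mathcal B$, $\gamma\in\mathcal G$, and $\beta_q\gamma_q\ge0$. Then $\Psi_\alpha=\Psi_\beta\Psi_\gamma$, so (3) takes the form

$$G_i=\sum_{\beta\in\mathcal B}\sum_{\gamma\in\mathcal G}c_{i\beta\gamma}\Psi_\beta\Psi_\gamma.$$

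Let $\mathcal B'$ consist of $\mathcal B$ and the $D$ points of $\mathcal I$ on the $q$th coordinate axis. Both $\mathcal B'$ and $\mathcal G$ are closed under $\alpha\mapsto\alpha^-$. Keep equation (4) only for $\alpha\in\mathcal B'\setminus\{0\}$. For each $i$, add

$$y_{i\gamma}=\sum_{\beta\in\mathcal B}c_{i\beta\gamma}x_\beta+\sum_{\eta\in\mathcal G\setminus\{0\}:\ \eta^-=\gamma}z_{i\eta}\qquad(\gamma\in\mathcal G),$$

$$\dot z_{i\gamma}=-(1+\mathbf j\ell_\gamma(\theta))z_{i\gamma}+y_{i\gamma}\qquad(\gamma\in\mathcal G\setminus\{0\}),$$

and take $v_i=y_{i0}$. The $y_{i\gamma}$ are signals, and only the $x_\alpha$ and $z_{i\gamma}$ are states.

A signal entering at $\gamma$ is multiplied by $\Psi_\gamma$ on its way to $0$. Hence the transfer function to $v_i$ is $G_i$. The network is acyclic, so its state matrix is again triangular, and Lemma 1 applies as before. The dimension of $K(\theta)$ is at most $|\mathcal B|+D+k|\mathcal G|$. The claim follows from (5) and (6). $\square$

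The second lemma reduces the number of inequalities at the cost of a higher degree, by a random parity argument.

**Lemma 4.** *Let $d\ge2$ and $k\ge d^p$. Every set (2) with $\deg f_i\le d$ can be described by $O((kd)^{p/(p+1)})$ strict inequalities of degree at most $2(kd)^{1/(p+1)}$.*

**Proof.** We may assume that no $f_i$ is the zero polynomial. Let $\mathcal J$ be the family of nonempty sets $\{i:f_i(\theta)<0\}$, taken over the points $\theta$ at which no $f_i$ vanishes. By Warren's bound [16], the set $\{f_1\cdots f_k\ne0\}$ has at most $W_p(kd)^p$ connected components, where $W_p\ge1$ depends only on $p$. Thus $|\mathcal J|\le W_p(kd)^p$.

Put $L=\lceil(kd)^{p/(p+1)}\rceil$. Then $2\le L\le k$ and $L^2\ge kd$. Assign the indices $1,\dots,k$ independently and uniformly to $L$ bins. A fixed $J\in\mathcal J$ meets every bin in an even number of elements with probability at most $1/L$. Indeed, once all but one of its elements are placed, at most one bin for the last element achieves this.

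Let $t=2p+\lceil\log_2W_p\rceil+1$, so that $|\mathcal J|L^{-t}<1$. By the union bound, there are $t$ assignments such that every $J\in\mathcal J$ has odd intersection with some bin of some assignment.

Cut each bin into as few pieces as possible of size at most $\lceil k/L\rceil$. There are at most $2tL$ pieces in total, and every $J\in\mathcal J$ has odd intersection with one of them. For each piece $X$, put $f_X=\prod_{i\in X}f_i$. Its degree is at most $2kd/L\le2(kd)^{1/(p+1)}$.

All $f_X$ are positive on $U$. Let $\theta\notin U$. If some $f_i(\theta)=0$, then some $f_X(\theta)=0$. Otherwise $\{i:f_i(\theta)<0\}\in\mathcal J$, and some $f_X(\theta)<0$. Hence the inequalities $f_X>0$ describe $U$. $\square$

For lower bounds we use the guardian map [3]

$$\Delta(\theta)=\det\bigl(A(\theta)\otimes I+I\otimes A(\theta)\bigr).$$

**Lemma 5.** *Let $A(\theta)$ be a real affine $n\times n$ family with nonempty stability region $U$. Then $\deg\Delta\le n^2$, and $\Delta$ vanishes on $\partial U$ and nowhere on $U$. If $f\in\mathbb R[\theta]$ is irreducible and $\partial U\cap\{f=0\}$ has dimension $p-1$, then $f$ divides $\Delta$.*

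**Proof.** The degree bound is clear. The value $\Delta(\theta)$ is the product of the sums $\lambda+\mu$ over ordered pairs of eigenvalues of $A(\theta)$. No such sum vanishes on $U$. On $\partial U$ there is an eigenvalue with $\lambda+\bar\lambda=0$. Finally, the common real zeros of two coprime polynomials form a set of dimension less than $p-1$. $\square$

**Proof of Theorem 2.**

**Upper bound:** If $k\ge d^p$, apply Lemma 3 to the description from Lemma 4. This gives $\nu(U)=O((kd)^{p/(p+1)})$.

If $k<d^p$ and $p\ge2$, then $D$ and $k$ are both at most $\sqrt{kD^p}$. Since $D\le2d$, Lemma 3 gives $\nu(U)=O(\sqrt{kd^p})$.

Now let $p=1$, and assume $U\ne\emptyset$, since $\nu(\emptyset)=1$. Each component of $\mathbb R\setminus U$ has an endpoint that is a root of some $f_i$, so there are at most $kd$ components. Each is a point, a closed interval, or a closed half-line, and therefore equals $\{g\le0\}$ for some $g$ of degree at most $2$. Thus $U$ is described by $kd\ge2$ inequalities of degree at most $2$. The first case gives $\nu(U)=O(\sqrt{kd})$.

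**Lower bound:** For $p=1$, the set $\mathbb R\setminus\{1,\dots,k\lfloor d/2\rfloor\}$ has the form (2), with each $f_i$ a square of degree at most $d$. Lemma 5 gives $n^2\ge k\lfloor d/2\rfloor$.

For $p\ge2$, we use a transcendence degree count, as is customary in algebraic complexity. Put $\kappa=\binom{p+d}{p}$. Choose polynomials $f_i$ of degree $d$, with coefficients close to those of $\|\theta-3i\mathbf e_1\|^2-1$, such that all $k\kappa$ coefficients are algebraically independent over $\mathbb Q$. Each $f_i$ is irreducible, because for $p\ge2$ the reducible polynomials of degree $d$ lie in a proper algebraic subset defined over $\mathbb Q$.

If the perturbations are small enough, $f_i$ has a nonsingular zero near $(3i+1)\mathbf e_1$ at which all other $f_l$ are positive. Hence $\partial U\cap\{f_i=0\}$ has dimension $p-1$. If an $n\times n$ family has stability region $U$, Lemma 5 shows that every $f_i$ divides its guardian map $\Delta$.

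Let $\mathbb K\subset\mathbb C$ be the algebraic closure of the field generated by the entries of $A,A_1,\dots,A_p$. The irreducible factors of $\Delta$ over $\mathbb K$ remain irreducible over $\mathbb C$. So each $f_i$ is a scalar multiple of a polynomial over $\mathbb K$. Dividing each $f_i$ by its constant term exhibits $k(\kappa-1)$ algebraically independent elements of $\mathbb K$. Therefore

$$(p+1)n^2\ge k(\kappa-1)\ge kd^p/p!.$$

The last statement of the theorem follows because $(kd)^{p/(p+1)}\le\sqrt{kd^p}$ is equivalent to $k^{p-1}\le d^{p(p-1)}$. $\square$

### 4.2 A growing number of parameters

When $p$ grows, it is useful to exploit the structure of the polynomial. A *branching program* for $f$ is a factorization $f=P_\tau(\theta)\cdots P_1(\theta)$ into real affine matrices, where $P_1$ has one column and $P_\tau$ has one row. Its size is the total number of columns. Let $\sigma(f)$ be the least size. This agrees with the usual algebraic branching program size up to polynomial changes in the size and $p$.

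**Theorem 3.** *For every $f\in\mathbb R[\theta]$,*

$$\nu(\{f>0\})\le(p+1)\sigma(f)+1.$$

*From a rational branching program for $f$, a rational family with stability region $\{f>0\}$ can be computed in polynomial time. Conversely, if $f$ is irreducible and takes both signs, then $\sigma(f)$ is bounded by a fixed polynomial in $p$ and $\nu(\{f>0\})$.*

**Proof.** Put

$$S(\theta)=\begin{bmatrix}0&-\theta^{\intercal}\\\theta&0\end{bmatrix},\qquad\hat\theta=\begin{bmatrix}1\\\theta\end{bmatrix}.$$

The block $\dot\xi=(S(\theta)-I)\xi+\mathbf e_1u$ has $p+1$ states and transfer vector $H(s,\theta)=((s+1)I-S(\theta))^{-1}\mathbf e_1$. Since $S(\theta)$ is skew-symmetric, the eigenvalues of the block have real part $-1$, and $\|H\|\le2$ on $\Omega$. Direct substitution gives $H(0,\theta)=\hat\theta/(1+\|\theta\|^2)$.

Given a program of size $\sigma$, write $P_t(\theta)=C_t(I\otimes\hat\theta)$ with constant $C_t$. A cascade with one block for each column has $(p+1)\sigma$ states and transfer function

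$$G=C_\tau(I\otimes H)\cdots C_1(I\otimes H),\qquad G(0,\theta)=\frac{f(\theta)}{(1+\|\theta\|^2)^\tau}.$$

Let $m_t$ be the sum of the absolute values of the entries of $C_t$. Apply Lemma 1 with $k=1$, $\omega_1=0$, $\rho=1/4$, and $M=1+\prod_t2m_t$. The resulting $K(\theta)$ is real and has one additional state. For rational data, all these quantities are computable in polynomial time.

For the converse, an irreducible polynomial that takes both signs has a nonsingular real zero [17, Theorem 4.5.1]. By Lemma 5, $f$ divides the guardian map $\Delta$ of any $n\times n$ family with region $\{f>0\}$. As the determinant of an affine $n^2\times n^2$ matrix, $\Delta$ has a branching program of size polynomial in $n$ [18]. In characteristic zero, every factor of a nonzero polynomial with a branching program of size $\sigma$ has one of size polynomial in $\sigma$ and the number of variables [19]. The claim follows. $\square$

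This construction settles the two complexity questions from [1] mentioned in the introduction.

**Corollary 1.** *For rational affine families with stable nominal matrix $A$, and with $p$ part of the input, feasibility of the RSSR problem is $\exists\mathbb R$-complete. The Frobenius-norm radius $r^F_{stb}=\min\{\|\theta\|:\theta\in\mathcal F_{stb}\}$ is NP-hard to approximate within any constant factor, even when it is known to be finite.*

**Proof.** Feasibility asks for a parameter $\theta$, an eigenvalue with nonnegative real part, and a unit eigenvector. It therefore belongs to $\exists\mathbb R$.

Deciding whether an integer polynomial $g$ of degree at most four has a real zero is $\exists\mathbb R$-complete [20]. We may assume $g(0)\ne0$. A polynomial of bounded degree has a branching program of size linear in its number of monomials. Applying Theorem 3 to $g^2$ yields, in polynomial time, a family with stable $A$ and $\mathcal F_{stb}=\{g=0\}$.

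For the second claim, take a subset sum instance $a_1,\dots,a_p$ with target $T\ne0$. Following [1], put

$$g=\sum_i\theta_i^2(\theta_i-1)^2+\Bigl(T-\sum_ia_i\theta_i\Bigr)^2.$$

Apply Theorem 3 to $g\cdot(R^2-\|\theta\|^2)$ with an integer $R>p$. Then $\mathcal F_{stb}=\{g=0\}\cup\{\|\theta\|\ge R\}$. The radius is at most $\sqrt p$ if the instance is solvable, and equals $R$ otherwise. Taking $R$ to be a large multiple of $p$ proves the claim. $\square$

## 5. Feasible sets of the RSCR and RSSZR

We now allow any number of inputs. By Valiant's theorem [9], every real polynomial $h$ equals $\det M_h(\theta)$ for some real affine matrix $M_h$. The pair $(0,M_h(\theta))$ is uncontrollable exactly on $\{h=0\}$. Together with the Kalman rank test, this shows that the sets $\mathcal F_{con}$ are precisely the real algebraic sets. The answer for stabilizability is less immediate.

**Theorem 4.** *Every set $\mathcal F_{stz}$ has the form*

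$$(\mathbb R^p\setminus U)\cup T, \tag{7}$$

*where $U$ is basic open and $T$ is a closed semialgebraic set of dimension less than $p$. For $p\le2$, every set (7) occurs. For each $p\ge3$, some set (7) does not occur.*

**Proof.**

**Necessity:** Let $\mu_1,\mu_2,\dots$ be the maximal minors of $[sI-A(\theta),B(\theta)]$. Their common roots in $s$ are the uncontrollable modes. Let $\chi$ be their greatest common divisor in $\mathbb R[s,\theta]$. Since $\chi$ divides $\det(sI-A(\theta))$, we may take it to be monic in $s$. The set $U$ on which all roots of $\chi(\cdot,\theta)$ have negative real parts is basic open.

By Gauss's lemma, the quotients $\mu_l/\chi$ have no common factor in $\mathbb R(\theta)[s]$. Clearing denominators in a Bézout identity gives

$$\sum_la_l(s,\theta)\,\frac{\mu_l}{\chi}=h(\theta)$$

with polynomials $a_l$ and a nonzero polynomial $h$. The roots of $\chi(\cdot,\theta)$ are always uncontrollable modes, and there are no others when $h(\theta)\ne0$. Hence (7) holds with $T=\mathcal F_{stz}\cap\{h=0\}$. This set is semialgebraic, and it is closed because stabilizability is an open condition.

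**Sufficiency for $p\le2$:** Direct sums of systems produce unions of feasible sets. Theorem 1 with $B(\theta)=0$ realizes $\mathbb R^p\setminus U$, so it remains to realize $T$.

The set $T$ lies in an algebraic set $V=\{h=0\}$ of dimension at most one. We use two facts from real algebraic geometry.

- Every closed semialgebraic set is a finite union of sets defined by simultaneous nonstrict polynomial inequalities [17, Theorem 2.7.2].
- On a real algebraic set of dimension $r\ge1$, any such system can be replaced by $r(r+1)/2$ nonstrict inequalities. This is the Bröcker–Scheiderer theorem [17,21]. On a finite set, one inequality suffices by interpolation.

Thus $T$ is a finite union of sets $\{h=0,\ g\ge0\}$. For one such set, let $F(\theta)$ have stability region $\{-g>0\}$, and take

$$A(\theta)=I\otimes F(\theta),\qquad B(\theta)=M_h(\theta)\otimes I.$$

If $h(\theta)\ne0$, then $B(\theta)$ is invertible and the pair is controllable. Otherwise choose $y\ne0$ with $y^\intercal M_h(\theta)=0$. For every left eigenvector $x$ of $F(\theta)$, the vector $y\otimes x$ is a left eigenvector of $A(\theta)$ that annihilates $B(\theta)$. The pair is then unstabilizable exactly when $F(\theta)$ is unstable. Its feasible set is therefore $\{h=0,\ g\ge0\}$.

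**Failure for $p\ge3$:** Consider the set $\{\theta_1\ge0,\ \theta_2\ge0,\ \theta_3=\dots=\theta_p=0\}$, which has the form (7). If it occurred, restriction to the first two parameters would realize the closed quadrant $Q\subset\mathbb R^2$. By the necessity part, some basic open set $U=\{f_1>0,\dots,f_k>0\}$ would contain $\mathbb R^2\setminus Q$ and meet $Q$ in a set of dimension less than two. Being open, $U$ would miss the interior of $Q$.

A classical four-point argument excludes this. Choose $N$ larger than every $\deg f_i$. For small $t>0$, the signs of $f_i$ at the four points $(\pm t,\pm t^N)$ are those of its unique term $c\,\theta_1^a\theta_2^b$ with $a+Nb$ least. The product of these four signs is $+1$. Three of the points lie outside $Q$, so $f_i$ is positive at them, and hence also at $(t,t^N)$. Thus $(t,t^N)\in U$, a contradiction. $\square$

## 6. Examples

**Example 1 (Polytopes).** Let $U$ be the interior of a full-dimensional polytope in $\mathbb R^p$ with $k$ facets. If a symmetric family has region $U$, its determinant is a nonzero polynomial vanishing on all $k$ facet hyperplanes. It therefore has at least $k$ states. Without symmetry, Theorem 2 gives $\nu(U)=O(k^{p/(p+1)})$, which is $O(k^{2/3})$ for polygons.

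**Example 2 (Prescribed local minima).** The algorithms of [1] are local methods, and their experiments return several different local solutions. In fact, the local minimizers can be placed at will. Given distinct nonzero points $z_1,\dots,z_k\in\mathbb R^p$, choose small disjoint closed balls such that $z_i$ is the point of the $i$th ball nearest the origin. Their complement is described by $k$ quadratic inequalities. Hence there is a family with stable nominal matrix and $O(k^{p/(p+1)})$ states whose Frobenius-norm RSSR problem has exactly $z_1,\dots,z_k$ as its local minimizers.

**Example 3 (Sets that do not occur).** By Theorem 4, a closed ray in $\mathbb R^2$ is a feasible set of the RSSZR. It is not a feasible set of the RSSR, since the guardian map would vanish on the ray and hence on the whole line through it, contrary to Lemma 5. A closed quadrant is a feasible set of neither problem, as the proof of Theorem 4 shows, although its interior is a stability region.

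## 7. Conclusions

In continuous time, affine dependence on the parameters restricts the stability region only through the Routh–Hurwitz criterion: every basic open set occurs. For fixed $p$ and $k$ inequalities of degree at most $d$, where $d\ge2$, the worst-case number of states is $\Theta(\sqrt{kd^p})$ when $p=1$ or $k\le d^p$.

Two questions remain open. For $p\ge2$ and $k$ much larger than $d^p$, the bounds of Theorem 2 do not match. For $p\ge3$, we have not determined which lower-dimensional sets $T$ in (7) can occur for the RSSZR.
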